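# Anchored extragradient methods for non-monotone variational inequalities in Hilbert space: the exact condition on the feasible set and an affine counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a variational inequality in Hilbert space whose mapping is Lipschitz and sequentially weakly continuous, has a Minty solution, and satisfies the Minty inequality strictly outside the Minty solution set. Zhu, Zheng and Wang stated that their double inertial subgradient extragradient method converges strongly under these hypotheses on every closed convex set. We show that this depends on the set, and we find the exact geometric condition. It is necessary and sufficient for their method, and for the anchored methods of Korpelevich and Tseng, to converge for all such mappings, all admissible parameters and all starting points. The condition holds for polyhedra, balls and coordinate boxes in $\ell^2$. With the anchor at the origin, it fails for pointwise bounds in $L^2(0,1)$ and for the simplex and the $\ell^1$-ball in $\ell^2$. On the simplex we also give an explicit affine mapping for which no weak cluster point of any of the three methods is a solution. This example uses a small constant step, small or no anchoring, and suitable starting points.

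**Keywords:** variational inequality; Minty solution; extragradient method; weak continuity; strong convergence

**Mathematics Subject Classification:** 47J20, 47J25, 65K15

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $F:H\to H$ is continuous. The variational inequality problem (VIP) asks for $x^*\in C$ with

$$\langle F(x^*),y-x^*\rangle\ge0,\quad\forall y\in C. \tag{1.1}$$

We write $\mathcal S$ for its solution set and

$$\Omega=\{z\in C:\langle F(y),y-z\rangle\ge0,\ \forall y\in C\}$$

for the set of Minty solutions, which is a closed convex subset of $\mathcal S$.

Three standard projection methods start a step from a point $t_n$ by computing $y_n=P_C(t_n-\lambda_nF(t_n))$. The extragradient method [1], the subgradient extragradient method [2] and Tseng's method [3] then take, respectively,

$$x_{n+1}=P_C(t_n-\lambda_nF(y_n)),\quad x_{n+1}=P_{T_n}(t_n-\lambda_nF(y_n)),\quad x_{n+1}=y_n-\lambda_n(F(y_n)-F(t_n)), \tag{1.2}$$

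where $T_n=\{w:\langle t_n-\lambda_nF(t_n)-y_n,w-y_n\rangle\le0\}$. The classical choice $t_n=x_n$ gives weak convergence for monotone Lipschitz mappings. To obtain strong convergence, one moves $t_n$ slightly towards a fixed anchor, following Halpern [4].

Zhu, Zheng and Wang [5] combined the second formula in (1.2) with

$$t_n=(1-\psi_n\alpha_n)x_n+(1-\psi_n)\big[\theta_{1,n}(x_n-x_{n-1})+\theta_{2,n}(x_{n-1}-x_{n-2})\big]. \tag{1.3}$$

Here $\psi_n\in(0,1)$, $\psi_n\to0$, $\sum\psi_n=\infty$, $0<\alpha\le\alpha_n\le1$, and the two inertial terms are cut off at lengths $\epsilon_{1,n},\epsilon_{2,n}=o(\psi_n)$. They call the method DISEM. Their Theorem 3.1 states that $x_n\to P_\Omega(0)$ under conditions (A1)–(A3), recalled in Section 3, which involve weak continuity but no monotonicity.

The delicate point in such a theorem is to show that weak cluster points are solutions. For pseudomonotone and quasimonotone mappings, Minty's argument is available [6, 7]. In [5, (3.27)] a limit is instead taken in the inner product of two weakly convergent sequences, a step that needs justification in infinite dimension. Liu and Yang [7] and Singh and Chandok [8] treat non-monotone mappings by adding a hypothesis on the behaviour of $\langle F(x_n),x_n\rangle$ along weakly convergent sequences. Other methods keep all earlier cutting half-spaces; see [9, 10] in finite dimension and [11] for fixed point problems in Hilbert space.

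The counterexamples known to us address different questions. Hundal's sequence [12] fails to converge in norm but does converge weakly to a solution. The example in [11] concerns a subgradient projector. The planar example of Brito, Lara and Yuan [13] has solutions outside $\Omega$, which (A2) excludes. None of them shows whether weak continuity suffices for (1.2) under a strict Minty condition.

In this paper we answer this question by means of a geometric notion, the *defect pair* of a convex set. Theorem 3.1 shows that the methods with anchor $u$ converge for all mappings satisfying (A1)–(A3), all admissible parameters and all starting points if and only if

$$\langle u-z,p-z\rangle\le0\quad\text{for every defect pair }(z,p)\text{ of }C.$$

This determines exactly the sets on which the theorem of [5] is true. They include all finite-dimensional sets, but not $\{y\in L^2(0,1):|y|\le1\}$. Theorem 4.1 shows that, on the simplex of $\ell^2$, failure already occurs for an affine mapping, and for the classical methods with a small constant step and no anchor.

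## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence, $d(x,D)$ for the distance from $x$ to $D$, and $t_+=\max\{t,0\}$. A mapping $F$ is called *weakly continuous* if $y_k\rightharpoonup y$ implies $F(y_k)\rightharpoonup F(y)$. The projection onto a closed convex set $D$ is nonexpansive and is characterized by $\langle y-P_Dy,w-P_Dy\rangle\le0$ for $w\in D$. In particular,

$$\langle y-P_Dy,y-w\rangle\ge d(y,D)^2,\quad\forall w\in D. \tag{2.1}$$

We also fix the cutoff $\chi(t)=\min\{(t-1)_+,1\}$.

**Definition 2.1.** A pair $(z,p)\in C\times C$ is a *defect pair* of $C$ if there are $p_k\in C$ and $f_k\in H$, with $p_k\rightharpoonup p$ and $f_k\rightharpoonup f$, such that

(i) $p_k$ minimizes $\langle f_k,\cdot\rangle$ over $C$;

(ii) $\langle f_k,p_k-z\rangle\to0$;

(iii) $\langle f,p-z\rangle>0$.

Thus $p_k$ and $z$ lie asymptotically on a common supporting hyperplane, and this property is lost in the weak limit. By (ii) and (iii), neither $\{p_k\}$ nor $\{f_k\}$ has a norm convergent subsequence.

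**Lemma 2.1.** [14] *Let $a_n\ge0$, $\beta_n\in(0,1)$, $\sum\beta_n=\infty$ and $a_{n+1}\le(1-\beta_n)a_n+\beta_n\zeta_n$. Suppose that $\limsup_k\zeta_{n_k}\le0$ for every subsequence with $\liminf_k(a_{n_k+1}-a_{n_k})\ge0$. Then $a_n\to0$.*

The next two lemmas supply weakly continuous mappings for our construction.

**Lemma 2.2.** *Let $V$ be a separable closed subspace, $q\in V$ a unit vector, $I=[0,q]$ and $R>0$. There is a weakly continuous, $6$-Lipschitz mapping $G:H\to H$ with $\|G(y)\|\le3R$ and $\langle G(y),y\rangle\ge0$ for all $y$, such that $G(y)=P_Vy-P_Iy$ when $\|y\|\le R$.*

*Proof.* Let $\{g_i\}$ be an orthonormal basis of $V\cap q^\perp$. Put $y_i=\langle y,g_i\rangle$ and $\theta_i(y)=1-\chi\big(R^{-1}(\sum_{l\le i}y_l^2)^{1/2}\big)$. Let $\varphi(t)$ be $t-P_{[0,1]}t$, truncated to $[-R,R]$. Define

$$G(y)=\sum_i\theta_i(y)y_ig_i+\varphi(\langle y,q\rangle)q.$$

We have $\sum_{\theta_i(y)>0}y_i^2\le4R^2$ and $|\theta_i(y)-\theta_i(y')|\le\|y-y'\|/R$. Hence the series has norm at most $2R$ and Lipschitz constant at most $1+4=5$. The mapping $G$ is bounded, and each of its coordinates depends continuously on finitely many linear functionals. It is therefore weakly continuous. The other assertions follow from the formula. □

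**Lemma 2.3.** *Let $\{e_j\}$ be orthonormal, $\ell>0$, $r_j>0$, $\|h_j\|\le1$ and $h_j\rightharpoonup f$. Let $W:H\to[0,1]$ be weakly continuous and $L_W$-Lipschitz. Put*

$$a_j(y)=\frac{\langle y,e_j\rangle}{\ell},\qquad Q_j=\sum_{i\le j}(a_i-r_i)_+^2,\qquad m_j=\min\{W,Q_j\},\qquad m_0=0.$$

*Then*

$$E=Wf+\sum_{j\ge1}(m_j-m_{j-1})(h_j-f) \tag{2.2}$$

*is weakly continuous and $(3L_W+8/\ell)$-Lipschitz. Moreover, $E(y)$ is a nonnegative combination, with total weight $W(y)$, of $f$ and of those $h_j$ for which $a_j(y)>r_j$.*

*Proof.* The last assertion follows from $0\le m_{j-1}\le m_j\le W$. For $w\in H$, the tail after $J$ terms of the series for $\langle E(y),w\rangle$ is bounded by $\sup_{j>J}|\langle h_j-f,w\rangle|$, uniformly in $y$. This gives weak continuity.

Differentiate a partial sum along a line with unit speed. Almost everywhere, $\dot m_j=\dot Q_j$ if $Q_j<W$, and $\dot m_j=\dot W$ otherwise. The indices with $Q_j<W\le1$ form an initial interval. By the Cauchy–Schwarz and Bessel inequalities,

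$$\sum_j|\dot m_j-\dot m_{j-1}|\le|\dot W|+4\sum_{i:\,Q_i<W}(a_i-r_i)_+|\dot a_i|\le L_W+4/\ell .$$

Since $\|h_j-f\|\le2$, the Lipschitz bound follows. □

## 3. Main result

The conditions of [5] are the following.

(A1) $\Omega\ne\emptyset$.

(A2) If $y\in C$, $z\in\Omega$ and $\langle F(y),y-z\rangle=0$, then $y\in\Omega$.

(A3) $F$ is $L$-Lipschitz and weakly continuous on $H$.

Conditions (A1) and (A2) imply $\mathcal S=\Omega$. We study the following scheme.

**Algorithm 3.1.**

**Initialization.** Take an anchor $u\in H$, a point $x_1\in H$, numbers $\gamma\in(0,1)$ and $\lambda_1>0$, and sequences $\beta_n\in(0,1)$, $\delta_n\ge0$ with

$$\beta_n\to0,\qquad\sum\beta_n=\infty,\qquad\delta_n/\beta_n\to0. \tag{3.1}$$

**Step 1.** Take any $t_n$ with

$$\|t_n-(1-\beta_n)x_n-\beta_nu\|\le\delta_n. \tag{3.2}$$

**Step 2.** Compute $y_n=P_C(t_n-\lambda_nF(t_n))$, and then $x_{n+1}$ by one of the formulas (1.2).

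**Step 3.** If $\lambda_n\|F(t_n)-F(y_n)\|\le\gamma\|t_n-y_n\|$, put $\lambda_{n+1}=\lambda_n$. Otherwise use one of the following rules, fixed in advance:

$$\lambda_{n+1}=\frac{\gamma\|t_n-y_n\|}{\|F(t_n)-F(y_n)\|}\qquad\text{or}\qquad\lambda_{n+1}=\gamma\lambda_n.$$

**Remark 3.1.** By (1.3), DISEM is an instance with $u=0$, $\beta_n=\psi_n\alpha_n$ and $\delta_n=\epsilon_{1,n}+\epsilon_{2,n}$. We omit its stopping test $y_n=t_n$, since convergence to $P_\Omega(0)$ is a statement about the infinite sequence.

**Lemma 3.1.** *Let $F$ be $L$-Lipschitz. Then $\inf\lambda_n>0$, and there is $c\in(0,1)$ such that, for all large $n$ and all $w\in C$,*

$$\|x_{n+1}-w\|^2\le\|t_n-w\|^2-c\big(\|t_n-y_n\|^2+\|x_{n+1}-y_n\|^2\big)-2\lambda_n\langle F(y_n),y_n-w\rangle. \tag{3.3}$$

*If $\lambda_1L\le\gamma$, then $\lambda_n\equiv\lambda_1$, and (3.3) holds for every $n$ with any $c\le1-\lambda_1L$.*

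*Proof.* This is the standard computation; compare [5, Lemma 3.2]. In all three cases,

$$\langle t_n-\lambda_nF(y_n)-x_{n+1},w-x_{n+1}\rangle+\langle t_n-\lambda_nF(t_n)-y_n,x_{n+1}-y_n\rangle\le0.$$

For the first two formulas both terms are nonpositive. For the third, their sum is $\langle t_n-\lambda_nF(t_n)-y_n,w-y_n\rangle\le0$. Expanding gives (3.3) with $c=1$ and the additional term $2\lambda_n\langle F(t_n)-F(y_n),x_{n+1}-y_n\rangle$ on the right. Thus (3.3) holds whenever

$$\lambda_n\|F(t_n)-F(y_n)\|\le(1-c)\|t_n-y_n\|.$$

The steps are nonincreasing and at least $\min\{\lambda_1,\gamma^2/L\}$. Under the first rule $\lambda_n/\lambda_{n+1}\to1$, and under the second there are finitely many reductions. Hence $c=(1-\gamma)/2$ works for large $n$. The last assertion is immediate. □

**Lemma 3.2.** *Assume (A3) and let $z\in\Omega$. Suppose that, along a subsequence, $y_n\rightharpoonup p$, $t_n-y_n\to0$ and $x_{n+1}-y_n\to0$. Then $p\in\mathcal S$ or $(z,p)$ is a defect pair.*

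*Proof.* Work along the subsequence. The points $p_n=P_C(y_n-F(y_n))$ are bounded. By (3.3),

$$2\lambda_n\|y_n-p_n\|^2\le2\lambda_n\langle F(y_n),y_n-p_n\rangle\le\|t_n-p_n\|^2-\|x_{n+1}-p_n\|^2\to0.$$

Hence $p_n\rightharpoonup p$ and $f_n:=F(y_n)+p_n-y_n\rightharpoonup F(p)$. The point $p_n$ minimizes $\langle f_n,\cdot\rangle$ over $C$. Since $z\in\Omega$,

$$0\ge\langle f_n,p_n-z\rangle=\langle F(y_n),y_n-z\rangle+o(1)\ge o(1).$$

If $\langle F(p),p-z\rangle>0$, then $(z,p)$ is a defect pair. Otherwise, for every $w\in C$,

$$\langle F(p),w-p\rangle\ge\langle F(p),w-z\rangle=\lim\langle f_n,w-z\rangle\ge\lim\langle f_n,p_n-z\rangle=0.\qquad□$$

**Lemma 3.3.** *Assume (A1)–(A3), and suppose that $\langle u-z,p-z\rangle\le0$ for every defect pair $(z,p)$. Then $x_n\to P_\Omega(u)$.*

*Proof.* Let $z=P_\Omega(u)$ and $a_n=\|x_n-z\|^2$. For large $n$,

$$\|x_{n+1}-z\|\le\|t_n-z\|\le(1-\beta_n)\|x_n-z\|+\beta_n(\|u-z\|+1).$$

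So $\{x_n\}$ is bounded and $t_n-x_n\to0$. Expanding (3.2) gives

$$a_{n+1}\le(1-\beta_n)a_n+\beta_n\zeta_n,\qquad\zeta_n=2\langle u-z,x_n-z\rangle+o(1).$$

Take a subsequence with $\liminf(a_{n_k+1}-a_{n_k})\ge0$. By (3.3), $t_n-y_n\to0$ and $x_{n+1}-y_n\to0$ along it. By Lemma 3.2, each of its weak cluster points $p$ lies in $\mathcal S=\Omega$ or forms a defect pair $(z,p)$. In both cases $\langle u-z,p-z\rangle\le0$. Hence $\limsup\zeta_{n_k}\le0$, and Lemma 2.1 applies. □

For the converse we construct a mapping with infinitely many segments of approximate solutions issuing from its only solution. The anchor pulls the iterate out along one segment. Much later the iterate slides back, passes to the next segment, and is pulled out again. The segments have a weak limit, on which (A2) forces $F$ to be nonzero. The defect pair lets us meet this requirement with a term that is almost normal to $C$ along each segment, and so hardly affects the iteration.

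**Construction.** Fix $c\in(0,1)$, sequences satisfying (3.1), and a defect pair with $\langle u-z,p-z\rangle>0$. Translate so that $z=0$. Definition 2.1 gives

$$\langle f,y\rangle\ge0\ \ (y\in C),\qquad\langle f,p\rangle>0.$$

Rescale the $f_k$ and pass to a subsequence so that $\|f_k\|\le1$ and $\|p_k-p\|\to\ell>0$. A dilation $y\mapsto\theta y$, with $F$ replaced by $\theta F(\cdot/\theta)$ and $\delta_n$ by $\theta\delta_n$, preserves (3.1)–(3.3). We may therefore assume $\|p\|^2+\ell^2=1$. Put

$$\kappa=\|p\|^2,\quad\tau=\min\{\langle u,p\rangle,1\},\quad R=(\|u\|+1)(1+c^{-1/2}),\quad L_0=8+\frac{9R+8}{\ell}+\frac3{\sqrt\kappa},$$

and fix $0<\lambda\le c/(8L_0)$.

Until the end of Lemma 3.6, $A$ denotes constants depending only on $\|u\|,\kappa,\tau,c,\lambda$. The number $\varrho>0$ is sufficiently small in terms of the same quantities. Let $r_j=\varrho^j$ and $\eta_j=r_{j+2}$. We use positive numbers $\sigma_j$ and increasing indices $N_j$ with

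$$\sigma_j\le\eta_{j+1}^3,\qquad\sigma_{j+1}\le\sigma_j^2,\qquad\beta_n\le\sigma_j^2\ \text{ and }\ \delta_n\le\varrho\beta_n\quad(n\ge N_j). \tag{3.4}$$

One more smallness requirement on $\sigma_j$ is imposed in Lemma 3.6. It does not depend on the vectors chosen next.

Put $\xi_j=\sigma_{j+2}\ell^2r_j^2/2$. There are orthonormal vectors $e_j\perp p,u$ and a subsequence $h_j=f_{k_j}$ such that the unit vectors $q_j=p+\ell e_j$ satisfy

$$d(q_j,C)\le\xi_j,\qquad|\langle h_j,q_j\rangle|\le\xi_j,\qquad\langle h_j,y\rangle\ge-\xi_j\quad(y\in C). \tag{3.5}$$

Indeed, obtain $e_j$ by normalizing the component of $p_{k_j}-p$ orthogonal to $p,u,e_1,\dots,e_{j-1}$. Then $\|p_{k_j}-q_j\|\to0$ as $k_j\to\infty$, so (3.5) holds for large $k_j$.

Define

$$V=\overline{\operatorname{span}}\{p,e_1,e_2,\dots\},\qquad I_j=[0,q_j],\qquad D_j=\operatorname{conv}\{0,q_j,q_{j+1}\}.$$

Note that $P_{I_j}u=\tau q_j$ and $\langle q_j,q_{j+1}\rangle=\kappa$. Let $s(y)=\langle y,p\rangle/\kappa$, $a_j(y)=\langle y,e_j\rangle/\ell$, $a_0=0$, and

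$$b_j=\chi\Big(\frac{a_{j-1}+a_j}{r_j}\Big)\Big(1-\chi\Big(\frac{a_{j-1}}{8r_{j-1}}\Big)\Big).$$

Choose a nondecreasing $1$-Lipschitz function $\omega:\mathbb R\to[0,1]$, vanishing exactly on $(-\infty,0]$, with $\omega(t)\le t^2/4$ and $\omega(8r_j)\le\sigma_{j+2}$ for all $j$. The primitive of a sufficiently small positive function on $(0,1)$ will do.

Let $G_j$ be given by Lemma 2.2 for $V,q_j,R$, and let $E$ be given by (2.2) with $W=\omega\circ s$. Finally, set

$$F(y)=(y-P_Vy)+Ky+\sum_j\sigma_jb_j(y)G_j(y)+E(y),\qquad Ky=\sum_j\sigma_{j+2}\langle y,e_j\rangle e_j. \tag{3.6}$$

**Lemma 3.4.** *The mapping (3.6) satisfies (A1)–(A3) with $L=L_0$, and $\mathcal S=\Omega=\{0\}$. Moreover, $\langle F(y),y\rangle\ge\frac12\langle Ky,y\rangle$ on $C$.*

*Proof.* The mapping $b_jG_j$ is weakly continuous, bounded by $3R$, and $(6+9R/(\ell r_j))$-Lipschitz. Hence (A3) follows from (3.4) and Lemma 2.3.

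For $y\in C$, Lemma 2.3 and (3.5) give

$$\langle E(y),y\rangle\ge-\sum_{j:\,a_j(y)>r_j}\xi_j\ge-\tfrac12\langle Ky,y\rangle.$$

Therefore $\langle F(y),y\rangle\ge\|y-P_Vy\|^2+\frac12\langle Ky,y\rangle$. If the left side vanishes, then $y=tp$, and $t\ge0$ because $\langle f,y\rangle\ge0$. In this case $\langle F(y),y\rangle=\omega(t)t\langle f,p\rangle$, so $t=0$. Thus $\langle F(y),y\rangle>0$ on $C\setminus\{0\}$, which proves the remaining assertions. □

By a *trajectory* we mean any sequences $x_n,t_n\in H$ and $y_n\in C$, $n\ge N_1$, that satisfy (3.2) and (3.3) for the mapping (3.6) with $\lambda_n=\lambda$, and for which $\|x_{N_1}-\tau q_1\|<\eta_1$.

Taking $w=0$ in (3.3) gives $\|x_n\|,\|t_n\|\le\|u\|+1$ and $\|y_n\|\le R$. In particular, $\|t_n-x_n\|\le A\beta_n$. The difference of the two sides of (3.3) is affine in $w$, with gradient bounded by $A$. Hence, by (3.5), **inequality (3.3) holds for every $w\in D_j$ up to an additive error $A\sigma_{j+2}$.** Put

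$$\mathcal A_j=\{x:d(x,I_j)\le\eta_j,\ \|x\|\ge4r_j\},\qquad\mathcal B_j=\{x:d(x,D_j)\le\eta_j,\ 4r_{j+1}\le\|x\|\le4r_j\}.$$

**Lemma 3.5.** *Every trajectory has the following properties.*

*(a) If $x_n\in\mathcal A_j$ and $n\ge N_j$, then $\|x_{n+1}-x_n\|\le4\eta_j$, $d(x_{n+1},I_j)\le\eta_j$ and*

$$\|x_{n+1}\|^2\le\|x_n\|^2+A\beta_n-\lambda\sigma_{j+2}\ell^2r_j^2. \tag{3.7}$$

*If, in addition, $\|x_n\|\ge20r_j$ and $\sigma_{j+2}\le\varrho\beta_n$, then*

$$\|x_{n+1}-\tau q_j\|^2\le(1-\beta_n)\|x_n-\tau q_j\|^2+\beta_n\tau^2/100. \tag{3.8}$$

*(b) If $x_n\in\mathcal B_j$, $n\ge N_{j+1}$ and $d(x_n,I_{j+1})>\eta_{j+1}$, then $\|x_{n+1}-x_n\|\le4\eta_j$, $d(x_{n+1},D_j)\le\eta_j$ and*

$$\|x_{n+1}-w\|^2\le\|x_n-w\|^2-\lambda\sigma_{j+1}\eta_{j+1}^2/2 \tag{3.9}$$

*for $w=0$. If, in addition, $\|x_n\|\le r_j/2$, then (3.9) also holds for $w=\tau q_{j+1}$.*

*Proof.* Let $D=I_j$ in case (a) and $D=D_j$ in case (b), and put $\bar x=P_Dx_n$.

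*The form of $F$ near $\bar x$.* Suppose that $\|y-\bar x\|\le6\eta_j/\sqrt c$. Since $\varrho$ is small, each of the functionals $s,a_i$ differs by at most $r_{j+1}/10$ at $y$ and $\bar x$. We have $a_i(\bar x)=0$ for $i<j$, so $b_i(y)=0$ and $a_i(y)\le r_i$ for these $i$.

In case (a), $\bar x=\alpha q_j$ with $\alpha\ge3.9r_j$. Hence $a_j(y)\ge3r_j$, $b_j(y)=1$ and $a_j(y)-r_j\ge s(y)/2>0$. The last inequality gives $E(y)=\omega(s(y))h_j$. If $\|x_n\|\ge20r_j$, then $a_j(y)\ge16r_j$, so $b_{j+1}(y)=0$.

In case (b), $\bar x=\alpha q_j+\alpha'q_{j+1}$ with $\alpha,\alpha'\ge0$ and $\|\bar x\|\le\alpha+\alpha'\le\sqrt2\|\bar x\|$. Hence $b_{j+1}(y)=1$ and $s(y)\le8r_j$, so $\|E(y)\|\le\sigma_{j+2}$. If $\|x_n\|\le r_j/2$, then $a_{j-1}(y)+a_j(y)\le r_j$, so $b_j(y)=0$.

*The length of a step.* Apply these observations to $y=\bar x$. Together with (3.5), they give $\langle F(\bar x),y_n-\bar x\rangle\ge-A\sigma_j$. By (3.3) with $w=\bar x$,

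$$\|x_{n+1}-\bar x\|^2+c\|t_n-y_n\|^2\le\|t_n-\bar x\|^2+2\lambda L_0\|y_n-\bar x\|^2+A\sigma_j.$$

Since $\|t_n-\bar x\|\le2\eta_j$ and $2\lambda L_0\le c/4$, we obtain

$$\|x_{n+1}-\bar x\|^2+\tfrac c2\|t_n-y_n\|^2\le7\eta_j^2.$$

Thus $\|x_{n+1}-x_n\|\le4\eta_j$ and $\|y_n-\bar x\|\le6\eta_j/\sqrt c$. The observations above therefore apply to $y=y_n$.

From now on write $y=y_n$. For $w\in D_j$ we have

$$\langle Ky,y-w\rangle\ge-A\sigma_{j+2},\qquad\langle y-P_Vy,y-w\rangle=\|y-P_Vy\|^2.$$

In case (a), (3.5) and (3.6) now give, for $w\in I_j$,

$$\langle F(y),y-w\rangle\ge\sigma_j\langle y-P_{I_j}y,y-w\rangle-A\sigma_{j+1}, \tag{3.10}$$

where $\sigma_{j+1}$ may be replaced by $\sigma_{j+2}$ if $\|x_n\|\ge20r_j$. In case (b), for $w\in D_j$,

$$\langle F(y),y-w\rangle\ge\sigma_jb_j(y)\langle y-P_{I_j}y,y-w\rangle+\sigma_{j+1}\langle y-P_{I_{j+1}}y,y-w\rangle-A\sigma_{j+2}. \tag{3.11}$$

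*The distance to $D$.* Put $\sigma=\sigma_j$ in case (a) and $\sigma=\sigma_jb_j(y)+\sigma_{j+1}$ in case (b). Then $\beta_n\le\sigma^2$ and $\sigma_{j+2}\le\sigma^2$. In both cases there is $v\in D$ such that

$$\langle F(y),y-w\rangle\ge\sigma\langle y-v,y-w\rangle-A\sigma^2,\quad\forall w\in D.$$

Take $w=P_Dt_n$. Since $\langle y-v,y-P_Dy\rangle\ge d(y,D)^2$ and $\|P_Dy-w\|\le\|y-t_n\|$,

$$\langle y-v,y-w\rangle\ge d(y,D)^2-A\|t_n-y\|.$$

By (3.3) and Young's inequality,

$$\begin{aligned}d(x_{n+1},D)^2&\le d(t_n,D)^2-\tfrac c2\|t_n-y\|^2-2\lambda\sigma\,d(y,D)^2+A\sigma^2\\&\le(1-\lambda\sigma)\,d(x_n,D)^2+A\sigma^2\le\eta_j^2.\end{aligned}$$

Here we used $d(t_n,D)^2\le2d(y,D)^2+2\|t_n-y\|^2$, $\|t_n-x_n\|\le A\sigma^2$ and (3.4).

*The remaining estimates.* Inequality (3.7) follows from (3.3) with $w=0$, Lemma 3.4 and $a_j(y)\ge3r_j$.

For (3.8), take $w=\tau q_j=P_{I_j}u$. By (2.1), (3.3) and (3.10),

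$$\|x_{n+1}-w\|^2\le\|t_n-w\|^2+A\sigma_{j+2}.$$

Also $\langle u-w,x_n-w\rangle\le A\eta_j$. Expanding (3.2) therefore gives

$$\|x_{n+1}-w\|^2\le(1-2\beta_n)\|x_n-w\|^2+A(\beta_n\eta_j+\beta_n^2+\delta_n+\sigma_{j+2}).$$

The last term is at most $A\varrho\beta_n$, which proves (3.8).

For each $w$ in (b), the first term on the right of (3.11) is nonnegative. By (2.1), the second is at least $\sigma_{j+1}d(y,I_{j+1})^2$. Arguing as for the distance to $D$, we get

$$\|x_{n+1}-w\|^2\le\|x_n-w\|^2-\lambda\sigma_{j+1}d(x_n,I_{j+1})^2+A\sigma_{j+1}^2.$$

This implies (3.9). □

**Lemma 3.6.** *The numbers $\sigma_j$ can be chosen so that every trajectory has a nonzero weak cluster point.*

*Proof.* We define indices $U_j$ and $M_j$ and show, by induction, that every trajectory has an index $n_j\in[N_j,U_j]$ with

$$d(x_{n_j},I_j)\le\eta_j,\qquad\|x_{n_j}-\tau q_j\|\le\tau-20r_j. \tag{3.12}$$

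Choose $\sigma_1,\sigma_2,N_1,N_2$ as in (3.4). Then (3.12) holds for $j=1$ with $n_1=U_1=N_1$.

Given $U_j$, $\sigma_{j+1}$ and $N_{j+1}$, choose $M_j\ge N_{j+1}$ with $\sum_{U_j\le n<M_j}\beta_n\ge3$. Then choose $\sigma_{j+2}$ and $N_{j+2}$ as in (3.4), with

$$\sigma_{j+2}\le\varrho\min_{n\le M_j}\beta_n.$$

The bound $U_{j+1}$ found below depends only on numbers chosen so far. The entire sequence $\{\sigma_j\}$ can therefore be fixed before $F$ is defined.

*Moving out.* The second inequality in (3.12) implies $\|x_{n_j}\|\ge20r_j$. By Lemma 3.5(a), both inequalities persist up to the index $M_j$. By (3.8),

$$\|x_{M_j}-\tau q_j\|^2\le(e^{-3}+0.01)\tau^2\le\tau^2/16.$$

So $x_{M_j}$ is within $\eta_j$ of a point $\alpha q_j$ with $\alpha\ge3\tau/4-\eta_j$. Hence

$$\langle x_{M_j},p\rangle\ge\kappa\tau/2. \tag{3.13}$$

*Sliding back.* The iterates stay in $\mathcal A_j$ until the first index $m>M_j$ with $\|x_m\|<4r_j$. Since $\beta_n\to0$, (3.7) shows that $m$ exists. It also bounds $m$ in terms of $M_j$, $\sigma_{j+2}$, $r_j$ and the fixed data. We have $x_m\in\mathcal B_j$ and $\|x_m\|\ge3r_j$.

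*Changing segments.* Let $n_{j+1}$ be the first index $n\ge m$ with $d(x_n,I_{j+1})\le\eta_{j+1}$ or $\|x_n\|<4r_{j+1}$. Before that index, Lemma 3.5(b) keeps the iterates in $\mathcal B_j$ and decreases their norms. By (3.9),

$$n_{j+1}-m\le\frac{32r_j^2}{\lambda\sigma_{j+1}\eta_{j+1}^2}.$$

This and the bound for $m$ define $U_{j+1}$.

Let $n'$ be the first index in $[m,n_{j+1}]$ with $\|x_{n'}\|\le r_j/2$. If there is none, put $n'=n_{j+1}$. Then $r_j/3\le\|x_{n'}\|\le4r_j$ and $d(x_{n'},D_j)\le\eta_j$. Every $w\in D_j$ satisfies $\langle w,q_{j+1}\rangle\ge\kappa\|w\|$, so $\langle x_{n'},q_{j+1}\rangle\ge\kappa r_j/4$. For small $\varrho$,

$$\|x_{n'}-\tau q_{j+1}\|^2\le\tau^2-\tau\kappa r_j/2+16r_j^2\le(\tau-20r_{j+1})^2.$$

By (3.9), this bound persists up to $n_{j+1}$. In particular, $\|x_{n_{j+1}}\|\ge20r_{j+1}$. Thus the first alternative in the definition of $n_{j+1}$ occurs, and (3.12) holds for $j+1$.

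The trajectory is bounded and $M_j\to\infty$, so (3.13) completes the proof. □

We can now state the main result.

**Theorem 3.1.** *Let $C\subset H$ be nonempty, closed and convex, and let $u\in H$. Fix one of the formulas (1.2) and one of the rules in Step 3. The following are equivalent.*

*(i) Every defect pair $(z,p)$ of $C$ satisfies $\langle u-z,p-z\rangle\le0$.*

*(ii) For every $F$ satisfying (A1)–(A3), all admissible parameters and all starting points, every sequence $\{x_n\}$ generated by Algorithm 3.1 converges strongly to $P_\Omega(u)$.*

*(iii) For all such mappings, parameters and starting points, every weak cluster point of every generated sequence solves VIP (1.1).*

*If (i) fails, then for any prescribed $\gamma,\lambda_1,\{\beta_n\},\{\delta_n\}$ there are a mapping $F$ satisfying (A1)–(A3), an index $N$ and an open ball with the following property. Every sequence started at index $N$ in that ball, with initial step $\lambda_1$, has a weak cluster point outside $\mathcal S$.*

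*In particular, the conclusion of [5, Theorem 3.1] holds on $C$ for all its admissible data if and only if (i) holds with $u=0$.*

*Proof.* Lemma 3.3 gives (i)⇒(ii), and (ii)⇒(iii) is clear.

Suppose that (i) fails, and put $c=1-\gamma$. The constant $L_0$ does not depend on $\lambda$. Choose $\mu>0$ with $\mu\lambda_1L_0\le\min\{\gamma,c/8\}$, and carry out the construction with $\lambda=\mu\lambda_1$.

The mapping $\mu F$ satisfies (A1)–(A3), and $z$ is its only solution. By Lemma 3.1, Algorithm 3.1 applied to $\mu F$ keeps the step $\lambda_1$. Its iterates then satisfy (3.3) for $F$ with step $\lambda$. Lemma 3.6 gives the stated property with $N=N_1$.

Deleting the first $N-1$ terms of the parameter sequences preserves their admissibility, both in Algorithm 3.1 and in DISEM. Hence (iii) fails, and the assertion about [5] follows from Remark 3.1. □

**Remark 3.2.** Suppose that $C$ has no defect pair. Then (A1)–(A3) also give weak convergence to a solution for the classical choice $t_n=x_n$. Indeed, by (3.3), $\|x_n-z\|$ converges for every $z\in\Omega$, and the steps tend to zero. Lemma 3.2 places all weak cluster points in $\Omega$, and Opial's lemma applies.

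## 4. Examples

We first test condition (i) on familiar feasible sets.

**Example 4.1.** The following sets have no defect pair.

(a) *Finite-dimensional sets and finite intersections of half-spaces.* In the first case $\{p_k\}$ converges in norm. In the second, $\{f_k\}$ lies in the span of the normals and converges in norm.

(b) *Sets with weakly continuous projection.* These include closed affine subspaces and coordinate boxes in $\ell^2$. From $p_k=P_C(p_k-f_k)$ we get $p=P_C(p-f)$, so $\langle f,p-z\rangle\le0$.

(c) *Sets $\{y:g_i(y)\le0,\ i=1,\dots,m\}$ with convex Fréchet differentiable $g_i$ and a Slater point $y_0$.* These include balls. Let $w_k$ be the component of $f_k$ orthogonal to all $\nabla g_i(z)$. Given $\epsilon>0$, there is $t>0$ such that

$$z-tw+t\epsilon(y_0-z)\in C$$

for every unit vector $w$ orthogonal to these gradients. Definition 2.1(i) and (ii) give $\limsup\|w_k\|\le\epsilon\|y_0-z\|\sup_k\|f_k\|$. Thus $w_k\to0$, and $\{f_k\}$ converges in norm.

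**Example 4.2.** Condition (i) fails in the following cases.

(a) *The simplex $\{y\ge0:\sum y_i\le1\}$ and the $\ell^1$-ball in $\ell^2$, with $u=0$.* With the standard basis $e_0,e_1,\dots$, take $z=e_0$, $p=0$, $p_k=e_k$ and $f_k=-e_0-e_k$.

(b) *The set $C=\{y\in L^2(0,1):a\le y\le b\}$, where $-\infty<a<b\le\infty$, with any anchor.* Choose $z_0\in C\setminus\{P_Cu\}$, so that $\langle u-z_0,P_Cu-z_0\rangle>0$. Choose also $h>0$ with $a+2h\le b$.

Put $z=a$ and $p=a+h$ on $J=(0,\epsilon)$, and put $z=z_0$ and $p=P_Cu$ elsewhere. For small $\epsilon$ we have $\langle u-z,p-z\rangle>0$. If $\rho_k$ are the Rademacher functions, then

$$p_k=p+h\rho_k1_J,\qquad f_k=(1-\rho_k)1_J$$

show that $(z,p)$ is a defect pair.

**Example 4.3.** Consider the obstacle set $C=\{y\in H_0^1((0,1)^m):y\ge0\}$.

For $m=1$ it has no defect pair. Indeed, each $f_k$ is nonnegative on $C$, $\langle f_k,p_k\rangle=0$, and $p_k\to p$ uniformly. Hence $(p-\epsilon)_+\le p_k$ for large $k$, which gives $\langle f,(p-\epsilon)_+\rangle=0$. Letting $\epsilon\to0$, we obtain $\langle f,p\rangle=0\le\langle f,z\rangle$.

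For $m\ge2$ we use the construction of Cioranescu and Murat [15]. It gives functions $0\le w_k\le1$ with $w_k\rightharpoonup1$ in $H^1$, and nonnegative $f_k\in H^{-1}$ that converge weakly to a positive constant, such that $\langle f_k,w_k\varphi\rangle=0$ for all test functions $\varphi$. For a nonzero test function $\varphi\ge0$, the choice $p_k=w_k\varphi$ shows that $(0,\varphi)$ is a defect pair. Thus (i) fails for $u=\varphi$.

Our last example is affine and also covers the classical methods. As in Hundal's example [12], the iterates drift more and more slowly through infinitely many coordinates. Here their weak cluster points are not solutions.

Let $C$ be the simplex of Example 4.2(a). The isometry $y\mapsto(1-y_0,(y_k)_{k\ge1})$ takes it to

$$C=\Big\{(s,v)\in\mathbb R\times\ell^2:v\ge0,\ \sum_{k\ge1}v_k\le s\le1\Big\}$$

and takes the origin to $u=(1,0)$. We work in these coordinates. Put $a_k=8^{-k}$ and $(Bv)_k=v_{k-1}+v_k+v_{k+1}$, where $v_0=0$. Define

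$$F(s,v)=\big(s-\alpha,\ (s+\alpha)a-Bv\big),\qquad\alpha=\langle a,v\rangle. \tag{4.1}$$

In these coordinates $F$ is linear with norm at most $4$, so (A3) holds. For $y=(s,v)\in C\setminus\{0\}$,

$$g(y):=\langle F(y),y\rangle=s^2-\langle Bv,v\rangle+\alpha^2>0,$$

because $\langle Bv,v\rangle\le(\sum v_k)^2\le s^2$. Hence (A1) and (A2) hold, with $\mathcal S=\Omega=\{0\}$. From now on, $A$ and the constants implied by $O(\cdot)$ are absolute.

**Lemma 4.1.** *Let $y=(s,v)\in C$ with $s\ge1/12$, and let $\rho\ge0$. If*

$$\langle F(y),y-w\rangle\le\rho\|y-w\|+\rho^2,\quad\forall w\in C, \tag{4.2}$$

*then $g(y)\le A\rho^2$.*

*Proof.* Since $g\le2$ on $C$, we may assume that $\rho$ is small. Taking $w=0$ gives $g(y)\le s^2/4$. Since $\langle Bv,v\rangle\le3s\max_kv_k$, there is $k$ with $v_k\ge s/4$.

Let $q_j=(1,e_j)$. Then $y=(s-\sum v_j)u+\sum v_jq_j$ and

$$\langle F(y),u\rangle=s-\alpha,\qquad\langle F(y),q_j\rangle=s-(Bv)_j-\alpha+(s+\alpha)a_j. \tag{4.3}$$

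Put $\eta=s-(Bv)_k$ and take $w=\sum_{|j-k|\le1}v_jq_j$. We have $\alpha\le s/8$, and $s-(Bv)_j\ge v_k$ when $|j-k|>1$. Thus (4.2) gives $\eta s/8\le\sqrt2\rho\eta+\rho^2$, and $\eta=O(\rho^2)$.

Next, (4.3) implies

$$\langle F(y),q_j-q_{j+1}\rangle\ge sa_j/2-v_{j-1}.$$

If $v_{k-1}\le sa_k/4$, take $w=y-v_k(q_k-q_{k+1})$ in (4.2). This gives $a_k=O(\rho)$.

Otherwise $k\ge2$. Take $w=y-(sa_k/4)(q_{k-1}-q_k)$ and use $v_{k-2}\le\eta$. This gives $a_k^2=O(\rho a_k+\rho^2)$, and again $a_k=O(\rho)$. In both cases $\alpha\le8a_k+\eta=O(\rho)$.

Finally, let $m\le m'$ be the two numbers $v_{k-1},v_{k+1}$. If $m>0$, remove from $y$ the corresponding term $mq_j$. Then (4.2) and (4.3) give $m(m'-\alpha)\le\sqrt2\rho m+\rho^2$. Since $m\le\sqrt{mm'}$, we obtain $mm'=O(\rho^2)$.

Now $\langle Bv,v\rangle\ge(s-\eta)^2-2mm'$. Hence $g(y)\le2\eta+2mm'+\alpha^2=O(\rho^2)$. □

**Theorem 4.1.** *There is $\lambda_0>0$ with the following property. Let $0<\lambda\le\lambda_0$, let $\beta_n,\delta_n\ge0$ satisfy $\sum(\beta_n^2+\delta_n)\le\lambda^3$, and let $x_1=(\frac14,\frac14e_k)$ with $8^{-k}\le\lambda^2$. Apply Steps 1 and 2 of Algorithm 3.1 to the mapping (4.1), with $u=(1,0)$, constant step $\lambda$ and any of the formulas (1.2). Then every weak cluster point of $\{x_n\}$ has the form $(s,0)$ with $s\ge1/6$. In particular, none of them solves VIP (1.1).*

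*Proof.* Inequality (3.3) holds with $c=1-4\lambda$. Put $d_n=\|t_n-y_n\|$, $y_0=x_1$ and $d_0=0$. Taking $w=y_n$ in (3.3) gives

$$\|x_{n+1}-y_n\|\le2\sqrt\lambda\,d_n.$$

For general $w\in C$, (3.3) yields

$$2\lambda\langle F(y_n),y_n-w\rangle\le4d_n\|y_n-w\|+d_n^2.$$

Write $s(y)$ for the first coordinate of $y$. By Lemma 4.1 with $\rho=2d_n/\lambda$,

$$g(y_n)\le Ad_n^2/\lambda^2\quad\text{whenever }s(y_n)\ge1/12. \tag{4.4}$$

Consider the nonnegative function $\Phi=g/(2s^2)+\alpha/s$. Its Hessian is bounded on the convex set $C\cap\{s\ge1/12\}$, and

$$\nabla\Phi=s^{-2}F-s^{-3}g\,u,\qquad\Phi(y_0)\le2\lambda^2.$$

We prove by induction that

$$s(y_n)\ge1/6,\qquad\Phi(y_n)\le\lambda,\qquad d_n\le\lambda,\qquad\|x_{n+1}\|\ge1/4. \tag{4.5}$$

This is true for $n=0$. Assume it for all $n<N$, and let $1\le n\le N$. Put $\pi_n=\|t_n-y_{n-1}\|$ and $\Delta_n=y_n-y_{n-1}$. Then

$$\pi_n\le2\sqrt\lambda\,d_{n-1}+2\beta_n+\delta_n\le\lambda,\qquad\|\Delta_n\|\le d_n+\pi_n.$$

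By (3.3) with $w=y_{n-1}$,

$$cd_n^2+2\lambda\langle F(y_n),\Delta_n\rangle\le\pi_n^2. \tag{4.6}$$

Since $F$ is bounded on $C$, it follows that $d_n,\|\Delta_n\|=O(\lambda)$. Consequently $s(y_n)\ge1/12$ and $g(y_n)=O(\lambda)$. Combining the last estimate with (4.4) gives $g(y_n)\le Ad_n/\sqrt\lambda$.

Taylor's formula and (4.6) now give, for small $\lambda$,

$$\Phi(y_n)-\Phi(y_{n-1})\le\frac{\pi_n^2-cd_n^2}{2\lambda s(y_n)^2}+\frac{Ad_n\|\Delta_n\|}{\sqrt\lambda}+A\|\Delta_n\|^2\le-\frac{d_n^2}{3\lambda}+\frac{A\pi_n^2}{\lambda}.$$

Insert the bound for $\pi_n$ and sum. We obtain

$$\Phi(y_N)+\frac1{4\lambda}\sum_{n\le N}d_n^2\le A\lambda^2. \tag{4.7}$$

This proves the second and third inequalities of (4.5) for $n=N$.

Suppose that $n\le N$ and $\|x_n\|\le1/3$. The point $x_n$ is within $\lambda$ of $C$, and $\|y\|\le\sqrt2\,s(y)$ on $C$. Since $\|x_n\|\ge1/4$, we get $\langle u,x_n\rangle\ge\|x_n\|^2$. Hence $\|t_n\|^2\ge\|x_n\|^2-A\delta_n$.

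Moreover, $s(y_n)\le1/2$, so $2y_n\in C$. Use (3.3) with $w=2y_n$ and the identity

$$\|x-2y\|^2=2\|x-y\|^2-\|x\|^2+2\|y\|^2.$$

Together with (4.4), they give

$$\|x_{n+1}\|^2\ge\|t_n\|^2-2d_n^2-2\lambda g(y_n)\ge\|x_n\|^2-A(\delta_n+d_n^2/\lambda).$$

Let $n_0\le N$ be the last index with $\|x_{n_0}\|>1/3$. It exists because $\|x_1\|=\sqrt2/4$. Each step has length $O(\lambda)$, so $\|x_{n_0+1}\|\ge1/3-A\lambda$. By (4.7), the squared norm subsequently decreases by at most $A\lambda^2$ up to the index $N+1$.

Therefore $\|x_{N+1}\|\ge1/4$ and $s(y_N)\ge(1/4-\lambda)/\sqrt2\ge1/6$. This completes the induction.

By (4.7), $d_n\to0$, so $x_{n+1}-y_n\to0$. Write $y_n=(s_n,v^{(n)})$. By (4.4), $\langle a,v^{(n)}\rangle^2\le g(y_n)\to0$. The vectors $v^{(n)}$ are bounded and nonnegative, and every $a_k$ is positive. Hence $v^{(n)}\rightharpoonup0$. The conclusion follows from $s_n\ge1/6$. □

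**Remark 4.1.** The choice $\beta_n=\delta_n=0$ gives the classical methods of [1–3].

In the original coordinates the anchor is the origin. Thus the theorem also covers DISEM with $\lambda_1=\lambda\le\min\{\lambda_0,\gamma/4\}$, $\psi_n=(n+n_0)^{-1}$ and $\epsilon_{i,n}=(n+n_0)^{-2}$, where $n_0\ge3\lambda^{-3}$. Its stopping test is never met, because $t_n$ stays away from the only solution.

Convex averaging of the iterates does not help in this example, since their first coordinates stay bounded away from zero.

## 5. Conclusions

Under (A1)–(A3), the feasible set and the anchor decide whether the anchored extragradient, subgradient extragradient and Tseng methods always converge, and Theorem 3.1 gives the exact condition. The condition confirms the theorem of [5] on finite-dimensional sets, polyhedra, smooth convex constraints with a Slater point, and coordinate boxes in $\ell^2$. It shows that the theorem is false for pointwise bounds in $L^2(0,1)$ and for the simplex and the $\ell^1$-ball in $\ell^2$. On the simplex, even an affine mapping can defeat these methods and their classical versions.

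The general counterexample is nonlinear and depends on the parameter sequences. We have not determined whether it can be taken affine on every set that violates the condition. For the methods without anchor, we have shown that the absence of defect pairs is sufficient and cannot simply be dropped, but not that it is necessary.
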